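# Two-sided exponential inequalities and the exact step condition for a stochastic procedure in a linear regular inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Robbins–Monro procedure for a linear equation in a Hilbert space. The operator is bounded, its spectrum lies in the open right half-plane, and the data carry i.i.d. noise. We bound the tail of the error from above and below by one exponential function taken at two shifted points, with numerical constants and a remainder that disappears for bounded noise. For bounded, centred, nonzero noise, this determines all the steps $a_k$ for which the procedure converges almost completely (a.co.). For nonincreasing steps the condition is that $\sum_{i\le k}a_i\mathbf 1\{a_i\log k\le\delta\}\to\infty$ for every $\delta>0$. For noise with an arbitrary law, and steps tending to zero with infinite sum, we obtain a three-series criterion. It reduces to centring and an explicit moment condition when $a_k=ak^{-\theta}$, $0<\theta\le1$.

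A Fredholm equation of the second kind illustrates the results.

## Introduction

Recursive stochastic methods, which go back to Robbins and Monro [19], are a standard way of solving equations whose data are known only through repeated noisy measurements. Their reliability is measured by the probability of a given error after $k$ iterations, and the user acts on this probability through the step.

Let $H$ be a real separable Hilbert space and $A$ a bounded operator on $H$. Throughout, the infimum $\lambda_0$ of the real parts of the spectrum of $A$ is assumed positive. We approximate the solution $x_{ex}$ of
$$Ax=u_{ex}\tag{1}$$
by the procedure
$$X_{k+1}=X_k-a_k\,[AX_k-u_{ex}-\xi_k].\tag{2}$$
Here $X_1$ and the steps $a_k>0$ are deterministic, and the $\xi_k$ are independent copies of an $H$-valued random variable $\xi$. Two further hypotheses are used only where stated:

- **(S)** $a_k\to0$ and $\sum a_k=\infty$.
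- **(B)** $\mathbb E\xi=0$, $\|\xi\|\le b$ and $\mathbb P(\xi\neq0)>0$.

Following the study of the step $a/k$ in [15], Maouche [14, Theorem 2.2] considered bounded noise and $a_k=ak^{-\theta}$ with $0<a\le 1$, $\frac12<\theta\le1$. For large $k$, Pinelis's inequality [18] leads there to
$$\mathbb P(\|X_{k+1}-x_{ex}\|>\varepsilon)\le2\exp\Big(-\frac{\varepsilon^2}{8s_k^2}\Big),\qquad s_k^2=b^2\sum_{i=1}^ka_i^2\Big\|\prod_{j=i+1}^k(I-a_jA)\Big\|^2.\tag{3}$$
That paper asks which steps give a.co. convergence, and concludes in favour of $a/k$. Its bound for $\theta<1$ is in fact summable too, although the series is described there as divergent. In any case, an upper bound cannot exclude a step.

Upper bounds of the right order are now available for much more general finite-dimensional recursions; see [5] and, for Markovian and heavy-tailed noise, [1]. Their optimality is established on worst-case examples. Exact exponents have been obtained asymptotically, in finite dimension and for regular steps [20, 3, 12]. In particular, [3] treats symmetric $A$ and steps of order $a/k$ with $a\lambda_0>1$. Step conditions for almost sure convergence are studied in [4, 17].

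Our purpose is to replace (3) by a two-sided inequality and to settle the question of the step.

1. Theorem 2.2 bounds the tail from both sides with the same rate function, for every step, noise law and $k$. Under (B) it has no remainder and gives the exact exponent for regular steps (Corollary 2.3).
2. Under (B), Theorem 2.4 characterizes the steps that give a.co. convergence. The answer depends neither on $A$ nor on the law of $\xi$. For nonincreasing steps it reads
$$\lim_{k\to\infty}\sum_{i=1}^ka_i\,\mathbf 1\{a_i\log k\le\delta\}=\infty\quad\text{for every }\delta>0.\tag{4}$$
The usual conditions $\sum a_k=\infty$, $\sum a_k^2<\infty$ are neither necessary nor sufficient.
3. Under (S), Theorem 2.5 gives a necessary and sufficient condition for an arbitrary noise law. Corollary 2.6 makes it explicit for $a_k=ak^{-\theta}$, $0<\theta\le 1$.

The method has several antecedents. Hahn and Klass [9] and Klass and Nowicki [13] used truncated Laplace transforms for two-sided estimates of real sums, with a constant factor lost in the exponent or in the quantile. The closest relative of our upper bound is Augeri's nonlinear large deviation bound on the discrete cube [2, Proposition 2.4 and Theorem 2.12]. Conditioning on an event and applying the chain rule for entropy is an idea of Marton [16], and the chain rule is also central in [6]. Our lower bound uses Cramér's change of measure.

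## 1. Preliminary results

Put $t_k=a_1+\dots+a_k$, $t_0=0$, and $\Phi_{k,i}=\prod_{j=i+1}^k(I-a_jA)$, with $\Phi_{k,k}=I$. Iterating (2) gives
$$\Delta_k:=X_{k+1}-x_{ex}=y_k+\sum_{i=1}^kY_{k,i},\qquad y_k=\Phi_{k,0}(X_1-x_{ex}),\quad Y_{k,i}=a_i\Phi_{k,i}\xi_i.\tag{5}$$
We write
$$w_{k,i}=a_i\|\Phi_{k,i}\|,\qquad\sigma_k^2=\sum_{i\le k}w_{k,i}^2,\qquad V_k=\sum_{i\le k}\|Y_{k,i}\|^2,\qquad p_k(s)=\mathbb P(V_k>s^2).$$
Thus $s_k=b\sigma_k$. We also set $\bar a=\sup a_k$ and $\mu=2\|A\|$. The first lemma is a form of Walk's estimate, quoted in [14, Lemma 1.1].

**Lemma 1.1.** *Under (S) there are $\gamma\ge1$, $\lambda>0$, $C_0$ and $i_0\ge1$ such that*
$$\|e^{-tA}\|\le\gamma e^{-\lambda t}\quad(t\ge0),\qquad\|\Phi_{k,i}\|\le\gamma e^{-\lambda(t_k-t_i)}\quad(0\le i\le k),\tag{6}$$
$$\|\Phi_{k,i}^{-1}\|\le e^{\mu(t_k-t_i)}\quad(i_0\le i\le k),\tag{7}$$
$$\sum_{i:\ t_k-t_i\ge T}w_{k,i}\le C_0e^{-\lambda T}\quad(T\ge0).\tag{8}$$
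*Moreover $y_k\to0$ and $\sigma_k^2\le C_0\max_iw_{k,i}\to0$. Inequality (7) requires only $a_k\to0$.*

*Proof.* Take $0<2\lambda<\lambda_0$. By the spectral radius formula, $|x|=\sup_{t\ge0}e^{2\lambda t}\|e^{-tA}x\|$ is an equivalent norm. For the corresponding operator norm and small $a$,
$$|I-aA|\le e^{-2\lambda a}+O(a^2)\le e^{-\lambda a}.$$
This gives (6), the finitely many remaining factors being absorbed in $\gamma$.

If $a\|A\|\le\frac12$, the Neumann series gives $\|(I-aA)^{-1}\|\le e^{\mu a}$, whence (7). For (8), sum the inequalities
$$a_ie^{-\lambda(t_k-t_i)}\le e^{\lambda\bar a}\int_{t_k-t_i}^{t_k-t_{i-1}}e^{-\lambda t}dt.$$
Finally $w_{k,i}\le\gamma a_i$, and $\|\Phi_{k,i}\|\to0$ for each fixed $i$. The two limits follow. ∎

Let $D(Q\|P)$ denote relative entropy. We use two standard facts [6]. First, for bounded $f$,
$$\mathbb E_Qf\le D(Q\|P)+\log\mathbb E_Pe^f.\tag{9}$$
The second is the chain rule. If $P=\pi_1\otimes\dots\otimes\pi_k$ and $\nu_i$ is the conditional law under $Q$ of the $i$th coordinate given the preceding ones, then $D(Q\|P)=\sum_i\mathbb E_QD(\nu_i\|\pi_i)$.

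**Lemma 1.2.** *Let $Z_1,\dots,Z_k$ be independent bounded variables in $H$, let $y\in H$ and $S=y+\sum Z_i$. For $r>0$ put*
$$f_r(x)=\sup_{\|v\|\le r}\big\{\langle v,x\rangle-\log\mathbb Ee^{\langle v,S\rangle}\big\}.$$
*Then, for $s>0$ and $z\in\mathbb R$,*
$$\mathbb P\Big(f_r(S)\ge z,\ \sum\|Z_i\|^2\le s^2\Big)\le e^{rs-z}.$$

*Proof.* Call the event $E$, assume $\mathbb P(E)>0$, and let $Q=\mathbb P(\cdot\mid E)$. Let $\pi_i$ be the law of $Z_i$ under $\mathbb P$. Let $\nu_i$ be its conditional law under $Q$ given $Z_1,\dots,Z_{i-1}$, and let $m_i$ be the mean of $\nu_i$.

By (9), $\langle v,m_i\rangle-\log\mathbb Ee^{\langle v,Z_i\rangle}\le D(\nu_i\|\pi_i)$ for all $v$ simultaneously. Sum over $i$, take the supremum over $v$, and apply the chain rule:
$$\mathbb E_Qf_r\Big(y+\sum m_i\Big)\le-\log\mathbb P(E).$$
Under $Q$ the $Z_i-m_i$ are martingale differences, so
$$\mathbb E_Q\Big\|\sum(Z_i-m_i)\Big\|^2\le\mathbb E_Q\sum\|Z_i\|^2\le s^2.$$
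Since $f_r$ is $r$-Lipschitz, $z\le\mathbb E_Qf_r(S)\le-\log\mathbb P(E)+rs$. ∎

The next lemma uses the stopping argument of Hoffmann-Jørgensen [10].

**Lemma 1.3.** *Let $U$ be a finite sum of independent variables with values in $[0,1]$, and suppose $\mathbb P(U>1)\le p$. If $z\ge1$ and $zp\le\frac12$, then $\mathbb Ez^{(U-1)/2}\le2$.*

*Proof.* The first partial sum exceeding $1$ is at most $2$. Conditioning on its index gives $\mathbb P(U>x+2)\le p\,\mathbb P(U>x)$ for $x\ge0$. Let $N$ be the least nonnegative integer with $U\le2N+1$. Then $\mathbb P(N\ge j)\le p^j$, so $\mathbb Ez^N\le\sum_{j\ge0}(zp)^j\le2$. ∎

**Lemma 1.4.** *Let primes denote an independent copy of the noise sequence, and put $\widetilde V_k=\sum_i\|Y_{k,i}-Y'_{k,i}\|^2$. For $s>0$,*
$$p_k(s)\,\mathbb P(V_k\le s^2/4)\le\mathbb P(\widetilde V_k>s^2/4)\le11\,\mathbb P(\|\Delta_k\|>s/8).\tag{10}$$
*If $\xi$ is not almost surely constant and $\Delta_k\to0$ in probability, then (S) holds.*

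*Proof.* The first inequality follows from $\sqrt{V_k}\le\sqrt{\widetilde V_k}+\sqrt{V'_k}$ and independence.

For fixed vectors $x_i$ and independent random signs $\epsilon_i$, the variable $W=\|\sum\epsilon_ix_i\|^2$ satisfies $\mathbb EW=\sum\|x_i\|^2$ and $\mathbb EW^2\le3(\mathbb EW)^2$. If $\mathbb EW>0$, the Paley–Zygmund inequality gives $\mathbb P(W>\mathbb EW/4)\ge3/16$. Apply this conditionally to the symmetric variables $Y_{k,i}-Y'_{k,i}$:
$$\tfrac3{16}\,\mathbb P(\widetilde V_k>s^2/4)\le\mathbb P(\|\Delta_k-\Delta_k'\|>s/4)\le2\,\mathbb P(\|\Delta_k\|>s/8).$$

If $\Delta_k\to0$ in probability, then so does $\widetilde V_k$. Since $\widetilde V_k\ge a_k^2\|\xi_k-\xi_k'\|^2$, we get $a_k\to0$. If $\sum a_k$ were finite, (7) would give $\widetilde V_k\ge c\|\xi_{i_0}-\xi'_{i_0}\|^2$ for some $c>0$ and all $k\ge i_0$, a contradiction. ∎

## 2. Exponential inequalities and convergence results

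**Definition 2.1.** The procedure converges *almost completely* if $\sum_k\mathbb P(\|\Delta_k\|>\varepsilon)<\infty$ for every $\varepsilon>0$.

For $s>0$ let $Z_{k,i}=Y_{k,i}\mathbf 1\{\|Y_{k,i}\|\le s\}$, and define
$$\Lambda_{k,s}(v)=\langle v,y_k\rangle+\sum_{i=1}^k\log\mathbb Ee^{\langle v,Z_{k,i}\rangle},\qquad R_{k,s}(x)=\inf_{\|u\|=1}\ \sup_{h\ge0}\,\{hx-\Lambda_{k,s}(hu)\}.$$
The function $R_{k,s}:\mathbb R\to[0,\infty]$ is nondecreasing. Each expectation in its definition involves a single copy of $\xi$.

**Theorem 2.2.** *For all positive steps, every law of $\xi$, every $k\ge1$ and all $\varepsilon,s>0$,*
$$\frac14e^{-R_{k,s}(\varepsilon+4s)}-p_k(s)\ \le\ \mathbb P(\|X_{k+1}-x_{ex}\|>\varepsilon)\ \le\ 4e^{-R_{k,s}(\varepsilon-2s)}+p_k(s).\tag{11}$$

*Proof.* We drop the indices $k,s$ and put $S=y+\sum Z_i$ and $p=p_k(s)$. On $\{V\le s^2\}$ we have $\Delta=S$ and $\sum\|Z_i\|^2\le s^2$.

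*Upper bound.* Take a real number $L<R(\varepsilon-2s)$. Suppose $\|S\|>\varepsilon$ and let $u=S/\|S\|$. There is $h\ge0$ with $h(\varepsilon-2s)-\Lambda(hu)>L$, and therefore
$$\langle hu,S\rangle-\Lambda(hu)>L+2hs.$$
Put $r_j=j(\log2)/s$ and choose $j\ge1$ with $r_{j-1}\le h<r_j$. Then $f_{r_j}(S)\ge L+2(j-1)\log2$. A union bound and Lemma 1.2 give
$$\mathbb P(\|\Delta\|>\varepsilon,\ V\le s^2)\le\sum_{j\ge1}2^j\,2^{-2(j-1)}e^{-L}=4e^{-L}.$$
Now let $L$ increase to $R(\varepsilon-2s)$.

*Lower bound.* Fix a unit vector $u$, and put
$$\psi(h)=\Lambda(hu),\qquad L=\sup_{h\ge0}\{h(\varepsilon+4s)-\psi(h)\}\ge0.$$
It suffices to prove $\mathbb P(\|\Delta\|>\varepsilon)\ge e^{-L}/4-p$. We may assume $L<\infty$ and $p\le e^{-L}/4$.

If $\psi'(0)\ge\varepsilon+2s$, take $h=0$. Otherwise take $h>0$ with $\psi'(h)=\varepsilon+2s$. Such an $h$ exists, because $\psi'<\varepsilon+2s$ on $[0,\infty)$ would force $L=\infty$.

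Let $dQ=e^{h\langle u,S\rangle-\psi(h)}d\mathbb P$. Under $Q$ the $Z_i$ remain independent, $\langle u,S\rangle$ has mean $\psi'(h)$, and
$$D(Q\|\mathbb P)=h(\varepsilon+2s)-\psi(h)\le L.$$
Apply Lemma 1.3 to $U=s^{-2}\sum\|Z_i\|^2$ with $z=2e^L$. By (9),
$$\frac{\mathbb E_QU-1}{2}\,\log z\le L+\log2=\log z.$$
Hence $\mathbb E_QU\le3$, and the variance of $\langle u,S\rangle$ under $Q$ is at most $3s^2$. By Chebyshev's inequality, the event $G=\{|\langle u,S\rangle-\psi'(h)|<2s\}$ has $Q(G)\ge\frac14$.

On $G$ we have $\|S\|>\varepsilon$ and $h\langle u,S\rangle-\psi(h)\le L$. Thus $\mathbb P(\|S\|>\varepsilon)\ge e^{-L}/4$. Since $\mathbb P(S\ne\Delta)\le p$, the proof is complete. ∎

Under (B), put $\Lambda_\xi(v)=\log\mathbb Ee^{\langle v,\xi\rangle}$. This function is $b$-Lipschitz. By Jensen's inequality and Hoeffding's lemma,
$$0\le\Lambda_\xi(v)\le\min\{b\|v\|,\ b^2\|v\|^2/2\}.\tag{12}$$
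For $s=s_k$ the truncation has no effect and $p_k(s)=0$. We then write $\Lambda_k$ and $R_k$ for the functions above, so that
$$\Lambda_k(v)=\langle v,y_k\rangle+\sum_{i\le k}\Lambda_\xi(a_i\Phi_{k,i}^*v).$$

**Corollary 2.3.** *Assume (B).*

*1) For all positive steps, all $k$ and all $\varepsilon>0$,*
$$\tfrac14e^{-R_k(\varepsilon+4s_k)}\le\mathbb P(\|\Delta_k\|>\varepsilon)\le4e^{-R_k(\varepsilon-2s_k)}.\tag{13}$$

*2) Assume also (S) and $a_{k+1}^{-1}-a_k^{-1}\to\kappa\in[0,\infty)$. Put*
$$F(v)=\int_0^\infty e^{-\kappa t}\Lambda_\xi\big(e^{\kappa t}e^{-tA^*}v\big)\,dt,\qquad J(x)=\inf_{\|u\|=1}\sup_{h\ge0}\{hx-F(hu)\}.$$
*Then $J>0$ on $(0,\infty)$. At every continuity point $\varepsilon>0$ of the nondecreasing function $J:\mathbb R\to[0,\infty]$,*
$$\lim_{k\to\infty}a_k\log\mathbb P(\|\Delta_k\|>\varepsilon)=-J(\varepsilon).\tag{14}$$
*This covers $a_k=ak^{-\theta}$ for every $a>0$, with $\kappa=0$ if $0<\theta<1$ and $\kappa=1/a$ if $\theta=1$.*

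*Proof.* Part 1 is (11) with $s=s_k$.

For part 2, put $\rho_k(t)=a_i/a_k$ and $B_k(t)=\Phi_{k,i}^*$ when $t_k-t_i\le t<t_k-t_{i-1}$. For $t\ge t_k$ put $\rho_k(t)=1$ and $B_k(t)=0$. Then
$$a_k\Lambda_k(v/a_k)=\langle v,y_k\rangle+\int_0^\infty\rho_k^{-1}\Lambda_\xi(\rho_kB_kv)\,dt.$$
For fixed $t$, the corresponding index $i$ tends to infinity and $t_k-t_i\to t$. We have
$$\log(a_j/a_{j+1})=(\kappa+o(1))a_j,\qquad I-a_jA=e^{-a_jA}(I+O(a_j^2)).$$
Hence $\rho_k(t)\to\rho(t):=e^{\kappa t}$, and $B_k(t)\to B(t):=e^{-tA^*}$ in operator norm.

By (12) and the Lipschitz property, the integrand differs from that of $F$ by at most
$$b\|v\|\big(\|B_k-B\|+2\|B\|\min\{1,|1-\rho/\rho_k|\}\big).$$
The bracket tends to zero and, by (6), is bounded by a constant times $e^{-\lambda t}$. So there are $\eta_k\to0$ such that $|a_k\Lambda_k(v/a_k)-F(v)|\le\eta_k\|v\|$ for all $v$. Therefore
$$J(x-\eta_k)\le a_kR_k(x)\le J(x+\eta_k).$$
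Since $s_k\to0$, (13) gives (14).

Finally, (6), (12) and dominated convergence show that $F(hu)/h\to0$ as $h\downarrow0$, uniformly over unit vectors $u$. Thus $J(x)>0$ for $x>0$. ∎

**Remarks.** (a) By (12), $\Lambda_k(hu)\le h\|y_k\|+h^2s_k^2/2$. The right side of (13) is therefore at most
$$4\exp\big(-(\varepsilon-\|y_k\|-2s_k)_+^2/(2s_k^2)\big).$$
Even this weakened bound is smaller than (3) once $\|y_k\|+2s_k\le\varepsilon/4$.

(b) The shift $2s_k$ cannot be replaced by $cs_k$ with $c<1$. Take $A=I$, $X_1=x_{ex}$, $b=1$ and $\xi$ uniform on $\{\pm e_1,\dots,\pm e_d\}\subset\mathbb R^d$. Then $\Lambda_\xi(v)\le(\cosh\|v\|-1)/d$. For fixed $k$ and $d\to\infty$, we get $R_k(x)\to\infty$ for all $x>0$, while $\mathbb P(\|\Delta_k\|=s_k)\to1$.

We now determine the admissible steps. Let
$$W_k(T)=\{1\le i\le k:\ t_k-t_i\le T\},$$
$$\alpha_k(\delta)=\min\Big\{\alpha\ge0:\ \sum_{i\in W_k(1/\delta)}a_i\mathbf 1\{a_i>\alpha\}\le\delta\Big\}.$$
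Thus $\alpha_k(\delta)$ is the largest recent step, after discarding steps of total length at most $\delta$. We use the convention $e^{-\delta/0}=0$.

**Theorem 2.4.** *Assume (B), and let $(a_k)$ be any positive sequence. The procedure converges almost completely if and only if (S) holds and*
$$\sum_k\exp\big(-\delta/\alpha_k(\delta)\big)<\infty\quad\text{for every }\delta>0.\tag{15}$$
*If $(a_k)$ is nonincreasing, the procedure converges almost completely if and only if (4) holds.*

*Proof.* Condition (S) is necessary by Lemma 1.4. For nonincreasing steps it also follows from (4). We may therefore assume it.

*1) Sufficiency of (15).* Given $\varepsilon>0$, choose $\delta>0$ such that
$$b(C_0e^{-\lambda/\delta}+\gamma\delta)\le\varepsilon/4,\qquad\delta\le\varepsilon^2/(8b^2\gamma C_0).$$
Write $\alpha=\alpha_k(\delta)$ and $G=\{i\in W_k(1/\delta):a_i\le\alpha\}$. By (6) and (8),
$$\sum_{i\notin G}w_{k,i}\le C_0e^{-\lambda/\delta}+\gamma\delta,\qquad\sum_{i\in G}w_{k,i}^2\le\gamma C_0\alpha.$$
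Use the quadratic bound of (12) on $G$ and the linear bound elsewhere. For every unit vector $u$ and $h\ge0$,
$$\Lambda_k(hu)\le h(\|y_k\|+\varepsilon/4)+h^2b^2\gamma C_0\alpha/2.$$
For large $k$ we have $\|y_k\|+2s_k\le\varepsilon/4$, and then $R_k(\varepsilon-2s_k)\ge\delta/\alpha$. By (13),
$$\mathbb P(\|\Delta_k\|>\varepsilon)\le4e^{-\delta/\alpha_k(\delta)}.$$

*2) Necessity of (15).* Given $\delta>0$, we find $\varepsilon>0$ such that, for all large $k$,
$$\mathbb P(\|\Delta_k\|>\varepsilon)\ge\tfrac14e^{-\delta/\alpha_k(\delta)}.\tag{16}$$
Choose a unit vector $u_0$ with $\mathbb E|\langle u_0,\xi\rangle|=2c_0>0$. Choose $\tau>0$ with $b(e^{\tau\|A\|}-1)\le c_0$, and let $m=\lceil1/(\delta\tau)\rceil$.

We may assume $\alpha=\alpha_k(\delta)>0$. By minimality of $\alpha$, the steps $a_i\ge\alpha$ with $i\in W_k(1/\delta)$ have sum greater than $\delta$. Among these indices there is thus a set $B$ such that the $t_i$, $i\in B$, lie in one interval of length $\tau$, and $\sum_Ba_i\ge\delta/m$. It satisfies $|B|\le(\tau+\bar a)/\alpha$.

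Let $l=\max B$. For large $k$ we have $l\ge i_0$. Put $v=(\Phi_{k,l}^*)^{-1}u_0$ and $u=v/\|v\|$. For $i\in B$, the variable
$$\zeta_i=\langle u,\Phi_{k,i}\xi\rangle=\langle u_0,\Phi_{l,i}\xi\rangle/\|v\|$$
is centred and bounded by $\gamma b$. Since $\|\Phi_{l,i}-I\|\le e^{\tau\|A\|}-1$, (7) gives $\mathbb E|\zeta_i|\ge c_0e^{-\mu/\delta}$.

Fix $\eta\in(0,1]$ with $\eta^2(\tau+\bar a)\le\delta$. The probability with density $1+\eta\zeta_i/(\gamma b)$ has relative entropy at most $\eta^2$, because $\log x\le x-1$. Under it, $\zeta_i$ has mean $\eta\,\mathbb E\zeta_i^2/(\gamma b)$, which is at least $c_1:=\eta c_0^2e^{-2\mu/\delta}/(\gamma b)$. By (9),
$$\log\mathbb Ee^{ha_i\zeta_i}\ge c_1ha_i-\eta^2\qquad(h\ge0).$$
The terms of $\Lambda_k$ with $i\notin B$ are nonnegative, so
$$\Lambda_k(hu)\ge h(c_1\delta/m-\|y_k\|)-\delta/\alpha.$$
Take $\varepsilon=c_1\delta/(2m)$. For large $k$ we have $\|y_k\|+4s_k\le\varepsilon$, and hence $R_k(\varepsilon+4s_k)\le\delta/\alpha$. Now (13) gives (16).

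*3) Nonincreasing steps.* Let $\beta_k(T)=\max_{i\in W_k(T)}a_i$. This sequence is nonincreasing in $k$, and $\alpha_k(\delta)\le\beta_k(1/\delta)$. So (15) follows from
$$\beta_k(T)\log k\to0\quad\text{for every }T>0.\tag{17}$$

Conversely, let $\delta<1/(T+1)$. The steps $a_i$ with $T<t_k-t_i\le T+1$ are all at least $\beta_k(T)$, and their sum tends to $1>\delta$. Thus $\beta_k(T)\le\alpha_k(\delta)$ for large $k$. Under (15), the nonincreasing sequence $e^{-\delta/\beta_k(T)}$ is summable, and so it is $o(1/k)$. Since $\delta$ is arbitrarily small, (17) follows.

Finally, the indices counted in (4) form an interval $\{j+1,\dots,k\}$, possibly empty, and the sum equals $t_k-t_j$. When $t_k>T$, this sum exceeds $T$ exactly when the interval contains $W_k(T)$, that is, when $\beta_k(T)\log k\le\delta$. Hence (4) and (17) are equivalent. ∎

**Examples.** Condition (4) holds for $a_k=ak^{-\theta}$ with $0<\theta\le1$, and for $a_k=(\log(k+1))^{-\beta}$ with $\beta>1$. In both cases the indices $\sqrt k\le i\le k$ already give a divergent sum. It fails for $\beta\le1$. In particular, square summability is not necessary.

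Square summability is not sufficient either. Let $m_1=2$ and $m_{j+1}=2^{m_j}$, and take successively $m_j$ steps equal to $1/m_j$, for $j=1,2,\dots$. These steps are nonincreasing, with $\sum a_k=\infty$ and $\sum a_k^2<\infty$. At the end $k$ of block $j+1$, every step of an earlier block satisfies $a_i\log k\ge\log2$. For $\delta=\frac12$ the sum in (4) is then at most $1$. So a.co. convergence fails for every operator considered here and every noise satisfying (B).

We now remove (B). With $Z_{k,i}$ truncated at $s$ as before, put
$$q_k(s)=\sum_{i\le k}\mathbb P(\|Y_{k,i}\|>s),\qquad K_k(s)=\sup_{h\ge0}\Big\{3h-\sum_{i\le k}\log\mathbb Ee^{h\|Z_{k,i}\|^2/s^2}\Big\}.$$

**Theorem 2.5.** *Assume (S), and let $\xi$ have any law. The procedure converges almost completely if and only if, for every $s>0$,*
$$\sum_kq_k(s)<\infty,\qquad\sum_ke^{-K_k(s)}<\infty,\qquad\sum_ke^{-R_{k,s}(5s)}<\infty.\tag{18}$$

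*Proof.* Assume (18). Markov's inequality gives $p_k(2s)\le q_k(s)+e^{-K_k(s)}$, so $\sum_kp_k(s)<\infty$ for all $s$. Now apply the upper bound in (11) with $\varepsilon=7s$.

Conversely, assume a.co. convergence. We first show that $V_k\to0$ in probability. By (10), $\widetilde V_k\to0$ in probability. Put $d_k=\sum_i\mathbb E(\|Y_{k,i}-Y'_{k,i}\|^2\wedge1)$. Since $\mathbb Ee^{-\widetilde V_k}\le e^{-d_k/2}$, we get $d_k\to0$.

Choose $M$ with $\mathbb P(\|\xi\|\le M)\ge\frac12$. On $\{\|\xi'_i\|\le M\}$,
$$\|Y_{k,i}\|^2\wedge1\le2(\|Y_{k,i}-Y'_{k,i}\|^2\wedge1)+2M^2w_{k,i}^2.$$
Hence $\mathbb E(V_k\wedge1)\le4d_k+4M^2\sigma_k^2\to0$.

For large $k$, (10) now gives $p_k(s)\le22\,\mathbb P(\|\Delta_k\|>s/8)$, so $\sum_kp_k(s)<\infty$. The three series then converge, because
$$1-e^{-q_k(s)}\le p_k(s),\qquad e^{-K_k(s)}\le4p_k(s),\qquad e^{-R_{k,s}(5s)}\le4\,\mathbb P(\|\Delta_k\|>s)+4p_k(s).$$
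The first inequality follows from independence, and the third from (11). The second is trivial if $p_k(s)>\frac12$. Otherwise, Lemma 1.3 with $h=\frac12\log z$ gives $e^{-K_k(s)}\le2/z$. Take $z=1/(2p_k(s))$, or let $z\to\infty$ if $p_k(s)=0$. ∎

**Corollary 2.6.** *1) Assume (S), $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2<\infty$, and $\sum_k\sigma_k^r<\infty$ for some $r\ge1$. Then a.co. convergence holds if and only if $\sum_kq_k(s)<\infty$ for every $s>0$.*

*2) Let $a_k=ak^{-\theta}$ with $a>0$ and $0<\theta<1$. Then a.co. convergence holds if and only if*
$$\mathbb E\|\xi\|^{1+1/\theta}<\infty\quad\text{and}\quad\mathbb E\xi=0.$$

*3) Let $a_k=a/k$ with $a>0$, and write $t^{-aA}=e^{-a(\log t)A}$. Then a.co. convergence holds if and only if*
$$\int_1^\infty\mathbb E\Big[\|t^{-aA}\xi\|^2\,\mathbf 1\{\|t^{-aA}\xi\|>1\}\Big]dt<\infty\quad\text{and}\quad\mathbb E\xi=0.\tag{19}$$

*Proof.* 1) Necessity is contained in Theorem 2.5. For sufficiency, fix $s$ and put $m_2=\mathbb E\|\xi\|^2$ and $\ell_k=\log(1/\sigma_k)$, which tends to infinity.

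For $U=s^{-2}\sum_i\|Z_{k,i}\|^2$ we have $\log\mathbb Ee^{\ell_kU}\le e^{\ell_k}\mathbb EU\le m_2\sigma_k/s^2\to0$. So $p_k(rs)\le q_k(s)+2\sigma_k^{r^2}$ for large $k$. Since $s$ is arbitrary, $\sum_k p_k(s)<\infty$ for every $s$.

Next, $\|\mathbb EZ_{k,i}\|\le m_2w_{k,i}^2/s$ and $e^x\le1+x+x^2e^{|x|}$. With $h=\ell_k/s$ we get, uniformly over unit vectors $u$,
$$\Lambda_{k,s}(hu)\le h(\|y_k\|+m_2\sigma_k^2/s)+h^2m_2\sigma_k=o(\ell_k).$$
Thus $R_{k,s}((r+1)s)\ge r\ell_k$ for large $k$. By (11), $\mathbb P(\|\Delta_k\|>(r+3)s)\le4\sigma_k^r+p_k(s)$, which is summable.

*Reduction of 2) and 3).* For these steps $\sigma_k=O(k^{-c})$ with some $c>0$. Indeed, $w_{k,i}\le\gamma ak^{-\theta/2}$ if $i\ge\sqrt k$, while $t_k-t_i\ge\frac a2\log k-O(1)$ if $i<\sqrt k$. Moreover
$$\sum_kq_k(s)=\mathbb EN_s(\xi),\qquad N_s(x)=\#\{(k,i):1\le i\le k,\ a_i\|\Phi_{k,i}x\|>s\}.$$

We show below that $\mathbb EN_s(\xi)<\infty$ for all $s$ exactly when the stated integrability condition holds, and that this condition implies $m_2<\infty$. Sufficiency then follows from 1), and necessity of the integrability condition from Theorem 2.5. Centring is necessary as well: since $\sum_ia_i\Phi_{k,i}=(I-\Phi_{k,0})A^{-1}$ and $\sigma_k\to0$, we have $\Delta_k\to A^{-1}\mathbb E\xi$ in mean square.

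2) We claim that $N_s$ is bounded on bounded sets, and lies between two positive multiples of $\|x\|^{1+1/\theta}$ for large $\|x\|$. This suffices, since $1+1/\theta>2$.

For the upper bound let $n=\lceil(\gamma a\|x\|/s)^{1/\theta}\rceil$. By (6), a counted pair has $i\le n$ and $\lambda(t_k-t_i)\le\theta\log(n/i)$. This proves boundedness on bounded sets. For large $n$ it also excludes $k>2n$, because $t_{2n}-t_n\ge a2^{-\theta}n^{1-\theta}$. For $k\le2n$ it gives $k-i\le Cn^\theta\log(n/i)$. Summing over $i\le n$ yields $N_s(x)=O(n^{1+\theta})$.

For the lower bound let $n=\lfloor(ae^{-2a\mu}\|x\|/(2s))^{1/\theta}\rfloor$, and suppose $n\ge2i_0$. If $n/2\le i\le n$ and $i\le k\le i+n^\theta$, then $t_k-t_i\le2a$. By (7) all these pairs are counted, so $N_s(x)\ge n^{1+\theta}/2$.

3) Put $g(t)=\|t^{-aA}x\|$. For $j\ge2$,
$$I-\tfrac ajA=\big(\tfrac j{j-1}\big)^{-aA}\big(I+O(j^{-2})\big),$$
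and all these factors commute. Hence there are $C$ and $i_1$ such that, for $k\ge i$ and $k/i\le t<(k+1)/i$,
$$a\|\Phi_{k,i}x\|\le Cg(t)\quad(i\ge1),\qquad a\|\Phi_{k,i}x\|\ge g(t)/C\quad(i\ge i_1).$$
For fixed $i$ these intervals have length $1/i$ and partition $[1,\infty)$. Therefore
$$\int_1^\infty\sum_{i_1\le i<g(t)/(Cs)}i\ dt\ \le\ N_s(x)\ \le\ \int_1^\infty\sum_{1\le i<Cg(t)/s}i\ dt.$$
We have $\sum_{1\le i<z}i\le z^2\mathbf 1\{z>1\}$ and $\sum_{i_1\le i<z}i\ge\frac{z^2}8\mathbf 1\{z>4i_1\}$. Let $M(\eta)$ be the integral in (19) with threshold $\eta$ in place of $1$. Then all the $\mathbb EN_s(\xi)$ are finite if and only if all the $M(\eta)$, $\eta>0$, are finite.

Suppose $M(1)<\infty$. The range $1\le t\le2$ shows that $m_2<\infty$. Given $\eta>0$, choose $T>1$ with $\|T^{-aA}\|\le\eta$. Then $g(Tt)\le\eta g(t)$, and so
$$M(\eta)\le T\gamma^2m_2+T\eta^2M(1)<\infty.\qquad∎$$

If $a\lambda_0>\frac12$, then $\|t^{-aA}\|$ is square integrable on $[1,\infty)$, and the integral condition in (19) is just $\mathbb E\|\xi\|^2<\infty$. For $A=I$ and $a=1$ this is the theorem of Hsu, Robbins and Erdős [11, 7].

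If $A=\lambda_0I$, direct integration gives the condition $\mathbb E\|\xi\|^2\log^+\|\xi\|<\infty$ when $a\lambda_0=\frac12$, and $\mathbb E\|\xi\|^{1/(a\lambda_0)}<\infty$ when $a\lambda_0<\frac12$. Gut [8] found the same three cases for real Cesàro means, and (19) is their operator form.

## 3. Numerical application

In $H=L^2(0,\pi/2)$, consider the equation with the kernel used in [14]:
$$x(s)=y(s)+\omega\int_0^{\pi/2}\cos(s-t)\,x(t)\,dt,\qquad0<\omega<\frac4{\pi+2}.$$
The integral operator $K$ has rank two. Its eigenfunctions $\cos(t-\pi/4)$ and $\sin(t-\pi/4)$ have eigenvalues $(\pi+2)/4$ and $(\pi-2)/4$. So $A=I-\omega K$ is self-adjoint, with $\lambda_0=1-\omega(\pi+2)/4>0$.

Let $\varphi$ be the normalized first eigenfunction, and let $\xi=\pm b\varphi$ with equal probabilities. Take $a_k=ak^{-\theta}$ with $0<a\le1$ and $\frac12<\theta<1$. For $\rho=\lambda_0\varepsilon/b\in(0,1)$, Corollary 2.3 gives
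$$-\lim_k\lambda_0a_k\log\mathbb P(\|\Delta_k\|>\varepsilon)=\sup_{z\ge0}\Big\{\rho z-\int_0^z\frac{\log\cosh v}{v}\,dv\Big\}.$$
The supremum is attained where $\log\cosh z=\rho z$.

Here $\sigma_k^2=(1-\lambda_0a_k)^2\sigma_{k-1}^2+a_k^2$, so $\sigma_k^2\sim a_k/(2\lambda_0)$. In the same normalization, the exponent supplied by (3) is $\rho^2/4$. Applying Pinelis's inequality at the level $\varepsilon-\|y_k\|$ raises it to $\rho^2$. The table compares the three exponents; the last column comes from quadrature of the formula above.

| $z$ | $\rho$ | bound (3) | Pinelis's inequality | exact exponent |
|---|---|---|---|---|
| 1 | 0.434 | 0.05 | 0.19 | 0.20 |
| 2 | 0.663 | 0.11 | 0.44 | 0.53 |
| 5 | 0.861 | 0.19 | 0.74 | 1.14 |
| 20 | 0.965 | 0.23 | 0.93 | 2.10 |

If instead $\xi=\zeta\varphi$, where $\zeta$ has Student's law with $\nu$ degrees of freedom, Corollary 2.6 gives a.co. convergence exactly when $\nu>1+1/\theta$.

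The experiment in [14] has $y$ proportional to the cosine and the sine as its solution. These data force $\omega=4/\pi$, for which $A$ has the eigenvalue $-2/\pi$. The spectral hypothesis then fails, so the large errors reported there for the more slowly decreasing step do not conflict with Theorem 2.4.

## 4. Conclusion

For the linear procedure (2) with i.i.d. additive noise, the Hoeffding bound (3) can be replaced by upper and lower bounds with a common rate function. For bounded, centred, nonzero noise, almost complete convergence is a property of the step alone. It is described by (S) and (15), or by (4) for nonincreasing steps. For unbounded noise the step and the law interact through the three series (18). For the steps $ak^{-\theta}$, $0<\theta\le1$, these reduce to centring and a single moment condition.
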